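# Cancelling the Skip Connection: Exact Limits of Feature Diversity in Mean-field Res-Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Lee, Yang and Zhang proved that the neural feature flow of an infinitely wide residual network (Res-Net) can converge only to a global minimum. They assume that bounded residual branches cannot destroy the linear independence of the features, and they conjecture that this holds broadly. We determine what remains without the assumption. Consider $N$ inputs in general position in $\mathbb R^d$, with $d\ge2$. For every smooth, bounded, nonconstant activation, the null space of the last Gram matrix has the null space property of order $d$ from compressed sensing. For the sine activation and five or more hidden layers, *every* subspace with this property occurs. Hence the assumption can be deleted from the global convergence theorem if and only if $N\le 2d-1$. For $N\ge d$, the smallest rank of the features is of order $d\log(eN/d)$, and it equals $1+\lceil\log_2N\rceil$ in the plane. Training can itself produce a cancellation. From a Gaussian first layer, a zero residual branch and suitable small output weights, the flow can converge exponentially fast to the zero predictor.

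## 1 Introduction

Many proofs that gradient descent trains an over-parameterized network rest on one fact: the features of the last hidden layer span the space of labels. There are two standard ways to secure it.

(i) In the lazy regime the features barely move, so it is enough to check the fact at initialization [JGH18, DLL+19].

(ii) In the mean-field regime the features move substantially [MMN18, CB18]. With one hidden layer, one shows that the weights keep a large support.

For deep networks, Fang, Lee, Yang and Zhang [FLYZ20] proposed to rely on skip connections. In their Res-Net, the last hidden layer is a bounded perturbation of the first, whose weights keep full support. They assume that bounded perturbations preserve linear independence, and call this the *strong universal approximation property*. Under this assumption, every convergent neural feature flow reaches a global minimum. A closer study of the assumption is one of their open problems.

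This paper asks how much diversity the skip connections provide on their own. Call a vector in $\mathbb R^N$ *flat* if no $d$ of its coordinates carry more than half of its $\ell_1$ norm. We show that skip connections exclude every linear relation among the features whose coefficient vector is not flat. For the sine activation, they exclude nothing else. The sine is analytic and non-polynomial, meets the smoothness conditions of [FLYZ20], and is used in practice [SMB+20].

### 1.1 Contributions

1. We characterize the possible null spaces of the last Gram matrix (Theorems 1 and 2).
2. We show that skip connections guarantee rank $\frac19d\log(eN/d)$ at every depth. This order is optimal for every nonconstant periodic activation (Theorem 3).
3. We show that the global convergence theorem needs no approximation assumption when $N\le2d-1$. When $N\ge2d$, it fails without one on every set of inputs in general position (Theorem 4).
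4. We construct flows in which a zero-initialized residual branch learns to cancel the skip connection (Theorem 5).

### 1.2 Notations

Let $[N]=\{1,\dots,N\}$. For $c\in\mathbb R^N$ and $S\subseteq[N]$, write $c_S$ for the restriction of $c$ to $S$. The all-ones vector is $\mathbf 1$, and $\circ$ is the entrywise product. Scalar functions act entrywise on vectors. Throughout, $d\ge2$ and $L\ge2$. Statements of [FLYZ20] are numbered as in its arXiv version.

## 2 Discussions on Feature Diversity

### 2.1 Challenges on Strong Universal Approximation

Let $X\in\mathbb R^{N\times d}$ be the data matrix and $h$ the activation. Assumption 8 of [FLYZ20] requires
$$
\mathbb E_{v\sim\mathcal N(0,I)}\big[h(Xv+F(v))\,h(Xv+F(v))^\top\big]\succeq\bar\lambda I\succ0 \tag{2.1}
$$
for all $F:\mathbb R^d\to\mathbb R^N$ with a given sup-norm bound. Their Lemma 1 verifies this for powers of the ReLU, for activations with exact power-law tails, and for activations that vary slowly on the scale of $F$.

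The sine violates (2.1) for a trivial reason: $F$ can round each coordinate of $Xv$ to a multiple of $\pi$. This says nothing about Res-Nets, because their perturbations are continuous. For continuous bounded $F$, any $d$ coordinates of $Xv+F(v)$ still sweep out all of $\mathbb R^d$. A linear relation is then possible only if the other coordinates compensate for these $d$, continuously and at every $v$. We determine when they can.

### 2.2 Comparisons with Earlier Results

Conditional global convergence for shallow models goes back to [CB18] and was recently extended in [PPP26]. Pham and Nguyen [PN20] treat any depth, assuming that the initial weights have full support in suitable function spaces. Chen, Yang, Zhao and Gu [CYZG25] prove that features stay linearly independent at every finite step under the maximal update parametrization. These works give sufficient conditions. We know of no earlier characterization of the degeneracies that skip connections allow, and of no counterexample to the theorem of [FLYZ20] with (2.1) removed.

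Several of our tools are borrowed. The use of Brouwer's theorem and the regression formula for the weights come from [FLYZ20]. The shifted grids in our construction are those of Kolmogorov's superposition theorem [Kol57, Ost65]. Flatness is the non-strict null space property of compressed sensing [CDD09]. The dimension estimates for flat subspaces are known [Kas77, GG84, LN06, FPRU10], and our packing argument follows the last two references. What is new is the identification of these subspaces with the null spaces of Res-Nets, and its consequences for training.

## 3 Res-Net Formulation and Neural Feature Flow

We recall the model of [FLYZ20], absorbing their factor $1/d$ into the inputs. The rows of $X$ are $x_1^\top,\dots,x_N^\top$, and the labels are $y_1,\dots,y_N$.

A continuous Res-Net with $L$ hidden layers has a distribution $p$ on skip-connected paths $\Theta=(v,\alpha_2,\dots,\alpha_L)$, where $v\in\mathbb R^d$ and $\alpha_\ell\in\mathbb R^N$. It has hidden weights $w_\ell(\Theta',\Theta)$ from path $\Theta'$ to path $\Theta$, and output weights $a(\Theta)$. With activation $h$ and branch activation $h_2$, the forward equations are
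$$
\beta_\ell=Xv+\sum_{k=2}^{\ell}h_2(\alpha_k),\qquad
\alpha_\ell=\int w_\ell(\Theta',\Theta)\,h(\beta_{\ell-1}(\Theta'))\,dp(\Theta'),\qquad
f=\int a\,h(\beta_L)\,dp. \tag{3.1}
$$
The loss is $\frac1N\sum_i\phi(f_i,y_i)$. The error vector $r$ has entries $r_i=\partial_1\phi(f_i,y_i)$. The Gram matrices are
$$
K_\ell=\int h(\beta_\ell)h(\beta_\ell)^\top dp .
$$

**Definition 1 (Neural Feature Flow).** Label each path by its initial value, so that $p$ stays fixed, and impose (3.1) at all times. Let $D_L=a\,r\circ h'(\beta_L)$, and for $\ell\ge2$ let
$$
\Delta_\ell=D_\ell\circ h_2'(\alpha_\ell),\qquad
D_{\ell-1}(\Theta)=D_\ell(\Theta)+h'(\beta_{\ell-1}(\Theta))\circ\int w_\ell(\Theta,\Theta')\Delta_\ell(\Theta')\,dp(\Theta').
$$
The neural feature flow is
$$
\dot a=-\tfrac1N r^\top h(\beta_L),\qquad
\dot w_\ell(\Theta',\Theta)=-\tfrac1N\Delta_\ell(\Theta)^\top h(\beta_{\ell-1}(\Theta')),\qquad
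\dot v=-\tfrac dN X^\top D_1 .
$$
Superscripts denote time. The flow *converges* if $\beta_L^t$ converges in $L^\infty(p)$ and $a^t$ converges in $L^1(p)$ as $t\to\infty$.

This is the notion of convergence in the global convergence theorem [FLYZ20, Theorem 11].

## 4 Analysis of Continuous Res-Net

### 4.1 Assumptions

The following two assumptions hold throughout.

**Assumption 1 (Activations and Loss).** The functions $h$ and $h_2$ are bounded, with bounded Lipschitz derivatives, and $h$ is not constant. The loss $\phi$ is convex in its first argument. Its derivative $\partial_1\phi$ is bounded and Lipschitz in that argument, uniformly in the label.

**Assumption 2 (General Position).** Every set of at most $d$ inputs is linearly independent.

The next definition restates Assumptions 6 and 7 of [FLYZ20].

**Definition 2 (Admissible Res-Net).** A Res-Net is *admissible* if:

1. $p$ is sub-gaussian, and $\operatorname{supp}p$ contains the graph of a continuous map $\mathbb R^d\to\mathbb R^{N(L-1)}$;
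2. on the support, $w_\ell(\Theta',\Theta)$ and its Lipschitz constant at unit scale are $O(1+\|\Theta\|_\infty)$, and $a$ is bounded and Lipschitz.

An admissible Res-Net has a unique neural feature flow. At each finite time, $\beta_L^t$ is continuous on $\operatorname{supp}p$ and $v^t-v^0$ is bounded [FLYZ20, Theorems 6 and 7 and Appendix C].

Our examples use activations that repeat an interval of values.

**Definition 3 (Recurrent Activation).** Let $0<\rho\le1$ and $\Lambda>0$. Given $\bar h\in\mathbb R$, put $M=\sup|h-\bar h|$. We call $h$ *$(\rho,\Lambda)$-recurrent with center $\bar h$* if, for every $s\in\mathbb R$, there is a continuous map
$$
\psi:[\bar h-\rho M,\bar h+\rho M]\to[s-\Lambda,s+\Lambda]\quad\text{with}\quad h(\psi(u))=u\ \text{ for all }u.
$$

The sine is $(1,\pi)$-recurrent with center $0$. Every nonconstant periodic $C^1$ function is recurrent, since it is strictly monotone on some interval. If it passes strictly monotonically between its minimum and its maximum, one can take $\rho=1$.

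The last assumption is used only where stated.

**Assumption 3 (Range of the Branches).** The activation $h$ is $(\rho,\Lambda)$-recurrent. The function $h_2$ maps some compact interval homeomorphically onto an interval $J$ with $(L-1)|J|>2\Lambda$.

For recurrent $h$ and nonconstant $h_2$, this holds beyond a depth that does not depend on $N$ or $d$. For $h=\sin$ and $h_2\in\{\sin,\tanh\}$, it holds with $\rho=1$ whenever $L\ge5$.

### 4.2 Null Spaces of the Gram Matrix

**Definition 4 (Flatness).** A vector $c\in\mathbb R^N$ is *$\rho$-flat* if $\|c_S\|_1\le\rho\|c_{S^c}\|_1$ whenever $|S|\le d$. A subspace is $\rho$-flat if all its vectors are. *Flat* means $1$-flat.

**Theorem 1 (Null Spaces Are Flat).** *Along the flow of any admissible Res-Net, $\ker K_L^t$ is flat for every $t<\infty$. If the flow converges, then $\ker K_L^\infty$ is flat and contains the limiting error $r^\infty$.*

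**Theorem 2 (Every Flat Subspace Occurs).** *Under Assumption 3, let $W$ be a $\rho$-flat subspace. There is an admissible Res-Net with $v\sim\mathcal N(0,I)$ and $a\equiv0$ such that*
$$
\operatorname{span}\{h(\beta_L(\Theta))-\bar h\mathbf 1:\Theta\in\operatorname{supp}p\}=W^\perp .
$$
*In particular, let $h=\sin$, $h_2\in\{\sin,\tanh\}$ and $L\ge5$. Then a subspace equals $\ker K_L$ for some admissible Res-Net if and only if it is flat.*

The idea is to keep each coordinate of $\beta_L$, for most $v$, on a monotone piece of $h$, where its value can be chosen freely. To stay close to $x_i^\top v$, the coordinate must sometimes travel to another piece. Shifted grids ensure that at most $d$ coordinates travel at once. By duality, flatness is the condition under which the others can compensate.

### 4.3 Rank of the Features

Let $R_{\min}$ be the smallest rank of $K_L$ among admissible Res-Nets with the given inputs, activations and depth.

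**Theorem 3 (Smallest Rank).** *Let $N\ge d$.*

1. *We have $R_{\min}\ge\frac19d\log(eN/d)$. The same bound holds for $\operatorname{rank}K_L^t$ along every flow, and at the limit of every convergent flow.*
2. *Under Assumption 3, $R_{\min}\le C\rho^{-2}d\log(eN/d)$ for an absolute constant $C$.*
3. *If $d=2$, $h=\sin$, $h_2\in\{\sin,\tanh\}$ and $L\ge5$, then $R_{\min}=1+\lceil\log_2N\rceil$.*

For example, on a million inputs in the plane, the first hidden layer has full rank while the fifth can have rank $21$. Our examples have $a\equiv0$, so the output has zero derivative in all hidden weights. The whole tangent kernel therefore has the same small rank.

Oscillation at infinity is necessary for any loss of rank.

**Proposition 1.** *Suppose that $h$ has limits at $+\infty$ and at $-\infty$. Then all the null spaces in Theorem 1 are trivial, for every $N$.*

### 4.4 Finding and Missing the Global Minimal Solution

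By the *square loss* we mean $\phi(f,y)=\frac12(f-y)^2$ for $|f-y|\le2$, continued affinely as a $C^1$ function so that Assumption 1 holds. Our examples never leave the quadratic region.

**Theorem 4 (Threshold at $N=2d$).**

1. *If $N\le2d-1$, every convergent flow of an admissible Res-Net reaches the global minimum. For general $N$, a convergent flow minimizes the loss on every sample or fails to do so on at least $2d$ samples.*
2. *If $N\ge2d$ and Assumption 3 holds with $\rho=1$, there are labels and an admissible Res-Net whose flow for the square loss is constant and has positive loss. If also $\bar h=0$, as for the sine, this holds for every $y\in\{\pm1\}^N$.*

In the second part the cancellation is present from the start. The next theorem shows that training can create it. The hidden weights are initialized as in Algorithm 4 of [FLYZ20], with a Gaussian first layer and a zero residual branch.

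**Theorem 5 (Learned Cancellation).** *Let $N\ge2d+1$. For a dense set of inputs and every $y\in\{\pm1\}^N$, the following holds for all sufficiently large $B$ and $\sigma$. Take the square loss and*
$$
L=2,\qquad h=\sin,\qquad h_2=B\sin,\qquad v^0\sim\mathcal N(0,\sigma^2I),\qquad w_2^0\equiv0 .
$$
*Then $K_2^0\succeq\frac14I$. There are output weights $a^0(v)$ with $\|a^0\|_{C^1}=O(1/B)$ for which all weights and features converge uniformly and exponentially fast, while*
$$
f^\infty=0,\qquad K_2^\infty y=0 .
$$
*The loss tends to $1/2$, whereas its minimum is $0$.*

Without the residual branch, the proof of [FLYZ20, Theorem 11] needs (2.1) only for $F=0$, where it holds. Every convergent flow is then optimal, for any bounded Lipschitz output weights. Adding one zero-initialized block destroys this guarantee.

The output weights in Theorem 5 are chosen as a function of the data and labels. We do not claim that the bad limit attracts an open set of initializations.

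## 5 Conclusions and Future Directions

Skip connections force the null space of the last Gram matrix to be flat, and for the sine they force nothing more. This determines both the guaranteed rank and the sample sizes for which the theorem of [FLYZ20] needs no approximation assumption. Two questions remain.

(A) Can the failure in Theorem 5 occur with constant initial output weights?

(B) Which null spaces occur for activations that are not recurrent and have no limits at infinity?

## A Proofs of Theorems 1 and 2

A *sheet* is a continuous map $z:\mathbb R^d\to\mathbb R^N$ such that $z(v)-Xv$ is bounded. A *relation* of $z$ is a vector $c$ with $c^\top h(z(v))=0$ for all $v$.

### A.1 Proof of Theorem 1

**Lemma 1.** *Every relation of a sheet is flat.*

*Proof of Theorem 1.* Let $v\mapsto\Theta(v)$ parametrize the graph in Definition 2, and put $z^t(v)=\beta_L^t(\Theta(v))$. This map is continuous. It is a sheet because $v^t-v^0$ and $h_2$ are bounded.

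If $c\in\ker K_L^t$, then $c^\top h(\beta_L^t)=0$ almost surely. By continuity this holds on all of $\operatorname{supp}p$. Thus $c$ is a relation of $z^t$, and it is flat by Lemma 1.

Now suppose that the flow converges. For continuous functions, the $L^\infty(p)$ norm equals the supremum over $\operatorname{supp}p$. Hence $\beta_L^t$ converges uniformly there. The limit $z^\infty$ is again a sheet, so $\ker K_L^\infty$ is flat.

The output $f^t$ converges, and so does $r^t$. It follows that $a^{t+1}-a^t$ converges uniformly to $-\frac1N(r^\infty)^\top h(\beta_L^\infty)$. It also converges to zero in $L^1(p)$. Therefore $r^\infty\in\ker K_L^\infty$. ∎

### A.2 Proof of Theorem 2

We first construct a sheet and then realize it by a Res-Net.

**Lemma 2.** *Let $h$ be $(\rho,\Lambda)$-recurrent with center $\bar h$, and let $W$ be $\rho$-flat. For all $b\in\mathbb R$ and $\eta>0$, there is a sheet $z$ such that*
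$$
\sup_v\|z(v)-Xv-b\mathbf 1\|_\infty\le\Lambda+\eta,\qquad
\operatorname{span}\{h(z(v))-\bar h\mathbf 1:v\in\mathbb R^d\}=W^\perp .
$$

**Lemma 3.** *Let $J$ be as in Assumption 3, and let $z$ be a sheet. Suppose that all coordinates of $(z(v)-Xv)/(L-1)$ lie in a fixed compact subset of the interior of $J$. Then there is an admissible Res-Net with $v\sim\mathcal N(0,I)$, $a\equiv0$, and $\beta_L=z(v)$ on $\operatorname{supp}p$.*

*Proof of Theorem 2.* Let $b$ be $L-1$ times the midpoint of $J$. Choose $\eta>0$ with $\Lambda+\eta<(L-1)|J|/2$. Apply Lemma 2 and then Lemma 3.

For the sine we have $\bar h=0$ and $\rho=1$, so this gives $\ker K_L=W$ for every flat $W$. The converse is Theorem 1 at $t=0$. ∎

### A.3 Proofs of Lemmas

*Proof of Lemma 1.* Let $|S|\le d$. By Assumption 2, the submatrix $X_S$ has a right inverse $P$. Then $z_S(Pu)=u+G(u)$ for a bounded continuous map $G$. For any target $u_0$, the map $u\mapsto u_0-G(u)$ sends a large ball into itself. By Brouwer's theorem it has a fixed point. Hence $z_S$ is onto $\mathbb R^S$.

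Let $c$ be a relation, and fix $s,s'\in\mathbb R$. Choose $v,v'$ such that, for each $i\in S$, the pair $(z_i(v),z_i(v'))$ equals $(s,s')$ if $c_i\ge0$ and $(s',s)$ otherwise. Subtracting the relations at $v$ and $v'$ gives
$$
(h(s)-h(s'))\,\|c_S\|_1\le(\sup h-\inf h)\,\|c_{S^c}\|_1 .
$$
Take the supremum over $s,s'$ and divide by $\sup h-\inf h>0$. ∎

*Proof of Lemma 2.* Recall that $M=\sup|h-\bar h|$.

**Step 1: walls.** Choose $\delta>0$ with $\delta\max_i\|x_i\|_1\le\eta$. For $i\in[N]$, define
$$
T_i=\Big\{s\in\mathbb R:\operatorname{dist}\big(\tfrac s\delta,\tfrac iN+\mathbb Z\big)\le\tfrac1{3N}\Big\},\qquad
B_i=\{v\in\mathbb R^d:v_k\in T_i\text{ for some }k\}.
$$
The closed sets $T_i$ are disjoint and do not cover $\mathbb R$. So each $v$ lies in at most $d$ of the walls $B_i$, and some open ball meets none of them.

**Step 2: free values off the walls.** Fix $i$. The complement of $B_i$ is a union of open cubes $Q$ with centers $o_Q$. There is a continuous partition of unity $(\chi_Q)$ with $\chi_Q=1$ on $Q$ and $\chi_Q(v)=0$ for $\|v-o_Q\|_\infty>\delta$. Indeed, take products of one-dimensional functions that interpolate linearly across the components of $T_i$.

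Let $\psi_Q$ be the map of Definition 3 for the point $x_i^\top o_Q+b$. For $|s|\le\rho M$, define
$$
\Psi_i(v,s)=\sum_Q\chi_Q(v)\,\psi_Q(\bar h+s).
$$
This function is continuous, and
$$
|\Psi_i(v,s)-x_i^\top v-b|\le\Lambda+\eta\ \text{ for all }v,\qquad
h(\Psi_i(v,s))=\bar h+s\ \text{ for }v\notin B_i. \tag{A.1}
$$
Put $g_i(v)=h(\Psi_i(v,0))-\bar h$. Then $|g_i|\le M$, and $g_i=0$ outside $B_i$.

**Step 3: compensation.** We claim that, for each $S$ with $|S|\le d$, there is a continuous map $E_S:[-M,M]^S\to W^\perp$ such that
$$
E_S(g)_S=g,\qquad\|E_S(g)_{S^c}\|_\infty\le\rho M .
$$
First let $g$ be a vertex of the cube. By $\rho$-flatness, $c_{S^c}\mapsto-g^\top c_S$ is a well-defined linear functional on $\{c_{S^c}:c\in W\}$. Its norm with respect to $\ell_1$ is at most $\rho M$. The Hahn–Banach theorem represents it by a vector $g'\in\mathbb R^{S^c}$ with $\|g'\|_\infty\le\rho M$. Set $E_S(g)=(g,g')$, which lies in $W^\perp$. Multi-affine interpolation between the vertices proves the claim.

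**Step 4: gluing.** Let $\omega_S(v)=\prod_{j\notin S}\operatorname{dist}(v,B_j)$. By Step 1, $\sum_{|S|\le d}\omega_S(v)>0$ for every $v$. Define the continuous map
$$
u(v)=\frac{\sum_{|S|\le d}\omega_S(v)\,E_S(g_S(v))}{\sum_{|S|\le d}\omega_S(v)} .
$$
If $v\in B_i$, only sets $S\ni i$ contribute. If $v\notin B_i$, the $i$-th coordinate of each $E_S(g_S(v))$ either equals $g_i(v)=0$ or has size at most $\rho M$. Consequently,
$$
u(v)\in W^\perp,\qquad u_i=g_i\ \text{ on }B_i,\qquad|u_i|\le\rho M\ \text{ outside }B_i. \tag{A.2}
$$

We can also arrange that the values of $u$ span $W^\perp$. Take a basis $(u^{(k)})$ of $W^\perp$ with $\|u^{(k)}\|_\infty\le\rho M$, and take disjoint balls that meet no wall. On the $k$-th ball, replace $u$ by $(1-\chi)u+\chi u^{(k)}$, where $\chi$ is a bump function with values in $[0,1]$ that equals $1$ at the center. This preserves (A.2).

Finally, set
$$
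z_i(v)=\Psi_i\big(v,\,u_i(v)-g_i(v)\big).
$$
The second argument is $0$ on $B_i$ and $u_i(v)$ elsewhere, so $z$ is well defined and continuous. In both cases $h(z_i(v))=\bar h+u_i(v)$. The required bound on $z$ is in (A.1). ∎

*Proof of Lemma 3.* Put $z_\ell(v)=Xv+\frac{\ell-1}{L-1}(z(v)-Xv)$ for $\ell\in[L]$. We first make sure that $z_1,\dots,z_{L-1}$ have no nonzero relations.

For $z_1=Xv$ we use the classical differencing argument for ridge functions. Suppose that $c$ is a relation with $c_i\ne0$, and fix $s\in\mathbb R$. For each $j\ne i$, choose $e_j\perp x_j$ with $x_i^\top e_j=s$. Taking finite differences along all the $e_j$ removes every term except the $i$-th. So the $(N-1)$-th difference of $h$ with step $s$ vanishes. For each $s'$, the sequence $n\mapsto h(s'+ns)$ is then a bounded polynomial, hence constant. As $s$ and $s'$ are arbitrary, $h$ is constant, a contradiction.

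For $2\le\ell\le L-1$ we perturb $z_\ell$. Choose $s_0$ with $h'(s_0)\ne0$. The $i$-th coordinate of $z_\ell$ takes the value $s_0$ on every line parallel to $x_i$. So there are distinct points $v^{(1)},\dots,v^{(N)}$ with $z_{\ell,i}(v^{(i)})=s_0$.

Add to each $z_{\ell,i}$ a small bump supported near $v^{(i)}$. This changes only the diagonal of the matrix $[h(z_{\ell,j}(v^{(i)}))]_{i,j}$, and the diagonal entries vary independently over open intervals. The determinant is a nonzero polynomial in these entries. Hence arbitrarily small bumps make the matrix invertible. We take them so small that every coordinate of $z_\ell-z_{\ell-1}$ stays in $J$, for all $2\le\ell\le L$.

Let $h_2^{-1}$ be the continuous inverse on $J$, and put $\alpha_\ell(v)=h_2^{-1}(z_\ell(v)-z_{\ell-1}(v))$. Let $p$ be the law of $(v,\alpha_2(v),\dots,\alpha_L(v))$ for $v\sim\mathcal N(0,I)$. The $\alpha_\ell$ are bounded and continuous. So $p$ is sub-gaussian, and its support is their graph. On this graph $\beta_\ell=z_\ell(v)$, so $K_1,\dots,K_{L-1}$ are invertible. Following [FLYZ20], define
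$$
w_\ell(\Theta',\Theta)=h(\beta_{\ell-1}(\Theta'))^\top K_{\ell-1}^{-1}\alpha_\ell ,
$$
where $\alpha_\ell$ is the coordinate of $\Theta$. Then (3.1) holds. On the support, $w_\ell$ is bounded and Lipschitz in $(\Theta',\Theta)$. With $a\equiv0$, the Res-Net is admissible. ∎

## B Proofs of Theorems 3 and 4 and Proposition 1

### B.1 Proof of Theorem 3

*Part 1.* By Theorem 1, it suffices to bound the codimension $R$ of a flat subspace $W$. Give $\mathbb R^N/W$ the quotient $\ell_1$ norm. If $u$ is supported on a set $S$ with $|S|\le d$, then for every $c\in W$,
$$
\|u+c\|_1\ge\|u\|_1-\|c_S\|_1+\|c_{S^c}\|_1\ge\|u\|_1 . \tag{B.1}
$$
So the quotient map preserves the norm of $d$-sparse vectors. In particular, $R\ge d$.

Let $s=\lfloor d/2\rfloor\ge d/3$ and $n=\lfloor N/s\rfloor\ge N/d$. Take a maximal subset of $[n]^s$ with pairwise Hamming distances at least $s/2$. At most $2^sn^{s/2}$ words lie at distance less than $s/2$ from a given word. So the subset has at least $(n/4)^{s/2}$ elements.

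Fix $s$ disjoint blocks of $n$ coordinates. Encode a word by placing the value $1/s$ at the indicated position in each block. The resulting vectors have unit $\ell_1$ norm. Their pairwise differences are $d$-sparse and have norm at least $1$. By (B.1) and Lemma 7(1), $(n/4)^{s/2}\le3^R$. Hence $d\log(N/4d)\le(6\log3)R$. Together with $d\le R$, this gives
$$
d\log(eN/d)\le\big(6\log3+\log(4e)\big)R\le9R .
$$

*Part 2.* Let $R=\lceil4C_0^2\rho^{-2}d\log(eN/d)\rceil\ge d$, with $C_0$ from Lemma 7(2). If $R\ge N$, there is nothing to prove. Otherwise take the subspace $W$ of Lemma 7(2). For $c\in W$ and $|S|\le d$,
$$
\|c_S\|_1\le\sqrt d\,\|c\|_2\le\tfrac\rho2\|c\|_1 .
$$
Since $\rho\le1$, it follows that $W$ is $\rho$-flat. Theorem 2 gives a Res-Net with $h(\beta_L)\in W^\perp+\mathbb R\mathbf 1$. Its Gram matrix has rank at most $R+1$.

*Part 3.* Let $d=2$. By (B.1), the $2N$ signed coordinate vectors have pairwise distance $2$ in the quotient. Lemma 7(3) gives $2N\le2^{R_{\min}}$.

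Conversely, let $R=1+\lceil\log_2N\rceil$. Choose $A\in\{\pm1\}^{R\times N}$ with distinct columns and first row $\mathbf 1^\top$. Any two columns agree in one row and disagree in another. So $\|Au\|_\infty=\|u\|_1$ for every $2$-sparse $u$. For $c\in\ker A$ and $|S|\le2$, extending restrictions by zero, we get
$$
\|c_S\|_1=\|Ac_S\|_\infty=\|Ac_{S^c}\|_\infty\le\|c_{S^c}\|_1 .
$$
Thus $\ker A$ is flat and has codimension at most $R$. Theorem 2 completes the proof. ∎

### B.2 Proof of Theorem 4

*Part 1.* Suppose that a nonzero vector has at most $2d-1$ nonzero entries. Then its $\min(d,N)$ entries of largest magnitude carry more than half of its $\ell_1$ norm, so it is not flat. By Theorem 1, $r^\infty$ is therefore zero or has at least $2d$ nonzero entries. By convexity, $r_i^\infty=0$ exactly when $f_i^\infty$ minimizes $\phi(\cdot,y_i)$.

*Part 2.* Let $y$ have $d$ entries equal to $1$, $d$ entries equal to $-1$, and all other entries zero. Then $y$ is flat and $y^\top\mathbf 1=0$. Theorem 2 with $W=\mathbb Ry$ gives a Res-Net with $a\equiv0$ and $y^\top h(\beta_L)\equiv0$.

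For this Res-Net, $f=0$ and $r=-y$, so $\dot a=0$. All the $D_\ell$ vanish because $a=0$. The flow is therefore constant, and its loss is positive. If $\bar h=0$, the condition $y^\top\mathbf 1=0$ is not needed, and every $y\in\{\pm1\}^N$ is flat. ∎

### B.3 Proof of Proposition 1

By the proof of Theorem 1, it suffices to show that every relation $c$ of a sheet $z$ is zero. Fix $i$, and choose $e\perp x_i$ with $x_j^\top e\ne0$ for all $j\ne i$. Choose $s,s'$ with $h(s)\ne h(s')$.

For a large constant $C$ and every $T$, the function $z_i$ takes both values $s$ and $s'$ on the segment $\{Te+\tau x_i:|\tau|\le C\}$. As $T\to\infty$, each $h(z_j)$ with $j\ne i$ tends to a constant, uniformly on this segment. Subtracting the relations at the two points and letting $T\to\infty$ gives $c_i(h(s)-h(s'))=0$. ∎

## C Proof of Theorem 5

### C.1 Reduction to a Limiting System

We solve the limiting system $B=\sigma=\infty$ and then apply the implicit function theorem.

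Call the inputs *non-resonant* if they have rational coordinates, are in general position, and for every $v$ at most $d$ of the numbers $\cos(x_i^\top v)$ vanish.

**Lemma 4.** *Non-resonant inputs are dense in $(\mathbb R^d)^N$.*

Fix non-resonant inputs with common denominator $n$, and let $\mathbb T=\mathbb R^d/2\pi n\mathbb Z^d$. Label each path by $\xi=v^0$ and write $v^t=\xi+\vartheta$. We look for solutions that are periodic in $\xi$. The Gaussian law then enters only through its image $\mu$ on $\mathbb T$. As $\sigma\to\infty$, this image tends in total variation to the uniform measure $\mu_0$. By orthogonality of characters,
$$
\int\sin(X\xi)\sin(X\xi)^\top d\mu_0=\tfrac12I. \tag{C.1}
$$

Put $\varepsilon=1/B$. Write the original output weights, hidden weights, residuals and time as $\varepsilon a$, $\varepsilon w$, $\varepsilon\alpha$ and $N\varepsilon t$. In the rescaled variables, with $\beta=\beta_1$ and $z=\beta_2$,
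$$
\beta=X(\xi+\vartheta),\qquad
\alpha(\xi)=\int w(\xi',\xi)\sin\beta(\xi')\,d\mu(\xi'),\qquad
z=\beta+\varepsilon^{-1}\sin(\varepsilon\alpha),
$$
$$
r=\varepsilon\int a\sin z\,d\mu-y,\qquad
\Delta=a\,r\circ\cos z\circ\cos(\varepsilon\alpha).
$$
As long as the loss is in its quadratic region, Definition 1 becomes
$$
\begin{aligned}
\dot a&=-r^\top\sin z,\\
\dot w(\xi',\xi)&=-\Delta(\xi)^\top\sin\beta(\xi'),\\
\dot\vartheta&=-d\varepsilon^2X^\top\Big[a\,r\circ\cos z+\cos\beta\circ\int w(\cdot,\xi')\Delta(\xi')\,d\mu(\xi')\Big].
\end{aligned}\tag{C.2}
$$
At $\varepsilon=0$ we read $z=\beta+\alpha$.

**Function spaces.** Let $\mathcal A=C^1(\mathbb T)$ and $\mathcal A_2=C^1(\mathbb T\times\mathbb T)$. Given $\gamma>0$ and a Banach algebra $\mathcal B$, let $E(\mathcal B)$ be the space of continuous paths $g:[0,\infty)\to\mathcal B$ with finite norm $\sup_te^{\gamma t}\|g(t)\|$. Let $E_c(\mathcal B)=\mathcal B\oplus E(\mathcal B)$ be the space of paths that converge at this rate to some limit. Then $E_c(\mathcal B)$ is a Banach algebra, and $E(\mathcal B)$ is a closed ideal in it.

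Let $\mathcal Y$ be the Banach space of $C^1$ paths $Y=(a,w,\vartheta)$ such that
$$
\dot Y\in E(\mathcal A)\times E(\mathcal A_2)\times E(\mathcal A)^d,\qquad a(\infty)=0,\qquad w(0)=0,\qquad\vartheta(0)=0,
$$
normed by $\dot Y$. The initial value $a(0)$ is left free. For such paths, $a\in E(\mathcal A)$, while $w$ and $\vartheta$ lie in the corresponding spaces $E_c$.

Let $\mathcal F(\varepsilon,\mu,Y)$ be the left side of (C.2) minus the right side. Every term on the right of the last two equations contains a factor $a$. So $\mathcal F$ takes values in
$$
\mathcal Z=E_c(\mathcal A)\times E(\mathcal A_2)\times E(\mathcal A)^d .
$$
After splitting off $X\xi$ by the addition formulas, $\mathcal F$ is composed of bounded multilinear maps and everywhere convergent power series in Banach algebras. Hence it is $C^1$ in $(\varepsilon,\mu,Y)$. Here $\varepsilon$ ranges over $\mathbb R$, and $\mu$ ranges over signed measures with the total variation norm.

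**Lemma 5.** *There are $\gamma>0$ and $Y^*=(a^*,w^*,0)\in\mathcal Y$ with $\mathcal F(0,\mu_0,Y^*)=0$. The corresponding features satisfy, for all $t$ and $\xi$,*
$$
\dot z^*=\tfrac12a^*\,y\circ\cos z^*,\qquad\tfrac12\|\cos z^*\|_2^2\ge4\gamma^2 .
$$

**Lemma 6.** *For this $\gamma$, the derivative $\partial_Y\mathcal F(0,\mu_0,Y^*):\mathcal Y\to\mathcal Z$ is an isomorphism.*

*Proof of Theorem 5.* By Lemmas 5 and 6 and the implicit function theorem, $\mathcal F(\varepsilon,\mu,\cdot)$ has a zero near $Y^*$ for all large $B$ and $\sigma$.

Undo the rescaling. The output weights are $O(\varepsilon)$ in $C^1$, uniformly in time. So the initial Res-Net is admissible, and the loss stays in its quadratic region. By uniqueness, our solution is its neural feature flow.

Membership in $\mathcal Y$ gives zero initial hidden weights, uniform exponential convergence, and $a^\infty=0$. Hence $f^\infty=0$ and $r^\infty=-y$. Theorem 1 then gives $K_2^\infty y=0$. Finally, $K_2^0\to\frac12I$ as $\sigma\to\infty$ by (C.1). ∎

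### C.2 Proofs of Lemmas

*Proof of Lemma 4.* Start from rational inputs $x_i^0$ in general position, which are dense. Each set $T$ of $d+1$ indices has a relation $\sum_{i\in T}n_i^Tx_i^0=0$ in which all $n_i^T$ are nonzero integers. Let $k$ be an integer exceeding the $2$-adic valuations of all the $n_i^T$.

Ratios of odd integers are dense in $\mathbb R$. So we can choose rationals $\lambda_i$, arbitrarily close to $1$, with $2$-adic valuation $-ki$. Put $x_i=\lambda_ix_i^0$.

For fixed $T$, the numbers $n_i^T/\lambda_i$ have distinct valuations. Scaling them to coprime integers gives a relation $\sum_{i\in T}m_ix_i=0$ with exactly one odd $m_i$. Suppose that $\cos(x_i^\top v)=0$ for all $i\in T$. Then $0=\sum_im_ix_i^\top v$ is an odd multiple of $\pi/2$, which is impossible. ∎

*Proof of Lemma 5.* Let $\zeta(s,\xi)$ solve
$$
\partial_s\zeta=\tfrac12y\circ\cos\zeta,\qquad\zeta(0,\xi)=X\xi,
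$$
and put $\Gamma=y^\top\sin\zeta$. Both $\zeta-X\xi$ and $\Gamma$ are smooth on $\mathbb R\times\mathbb T$.

By non-resonance, at most $d$ coordinates of $\zeta(\cdot,\xi)$ are stationary. For each other coordinate,
$$
\partial_s(y_i\sin\zeta_i)=\tfrac12\big(1-(y_i\sin\zeta_i)^2\big)>0,
$$
so $y_i\sin\zeta_i\to\pm1$ as $s\to\pm\infty$. Therefore
$$
\partial_s\Gamma=\tfrac12\|\cos\zeta\|_2^2>0,\qquad\lim_{s\to\pm\infty}\pm\Gamma\ge N-2d>0 .
$$
So $\Gamma(\cdot,\xi)$ has a unique zero $s_*(\xi)$, which is smooth in $\xi$. Define $\gamma>0$ by letting $4\gamma^2$ be the minimum of $\partial_s\Gamma$ on the compact set $\mathcal K=\{|s|\le\|s_*\|_\infty\}\times\mathbb T$.

By Taylor's formula, $2\int_{s_*}^s\Gamma=(s-s_*)^2\nu^2$, where the smooth positive function $\nu$ is given by
$$
\nu(s,\xi)^2=2\int_0^1(1-\tau)\,\partial_s\Gamma\big(s_*+\tau(s-s_*),\xi\big)\,d\tau .
$$
On $\mathcal K$ we have $\nu\ge2\gamma$. Let $s(t,\xi)$ solve $\dot s=-(s-s_*)\nu(s,\xi)$ with $s(0,\xi)=0$. It stays between $0$ and $s_*$, and
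$$
\ddot s=\tfrac12\partial_s\big[(s-s_*)^2\nu^2\big]=\Gamma(s,\xi).
$$
Define
$$
a^*=\dot s,\qquad z^*=\zeta(s,\xi),\qquad w^*(\xi',\xi)=2\,(z^*(\xi)-X\xi)^\top\sin(X\xi').
$$
By (C.1), these weights produce $\alpha=z^*-X\xi$. Moreover $w^*(0)=0$, $\dot a^*=y^\top\sin z^*$, and $\dot z^*=\frac12a^*y\circ\cos z^*$. So (C.2) holds at $(0,\mu_0)$. The lower bound on $\|\cos z^*\|_2$ follows from the choice of $\gamma$.

It remains to check the decay in $C^1$. The difference $\varsigma=s-s_*$ is $O(e^{-2\gamma t})$, uniformly in $\xi$. Differentiating its equation in $\xi$ gives
$$
\partial_t\nabla\varsigma=-\big(\nu+O(e^{-2\gamma t})\big)\nabla\varsigma+O(e^{-2\gamma t}).
$$
Hence $\nabla\varsigma=O((1+t)e^{-2\gamma t})$, and $\varsigma\in E(\mathcal A)$. For every smooth $G$ on $\mathbb R\times\mathbb T$, it follows that $G(s,\cdot)-G(s_*,\cdot)\in E(\mathcal A)$. Thus $a^*,\dot a^*\in E(\mathcal A)$ and $\dot w^*\in E(\mathcal A_2)$, so $Y^*\in\mathcal Y$. ∎

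*Proof of Lemma 6.* By the open mapping theorem, it suffices to prove bijectivity. Let $(g_1,g_2,g_3)\in\mathcal Z$, and write the unknown variation as $(A,\Omega,\Upsilon)\in\mathcal Y$.

**Reduction to a scalar equation.** The third equation is $\dot\Upsilon=g_3$, which determines $\Upsilon$. Its contributions to the first two equations lie in $E_c(\mathcal A)$ and $E(\mathcal A_2)$. We absorb them into $g_1$ and $g_2$. Put
$$
k=y\circ\cos z^*,\qquad m=-\tfrac12a^*\,y\circ\sin z^*,\qquad Z(\xi)=\int\Omega(\xi',\xi)\sin(X\xi')\,d\mu_0(\xi').
$$
Then $m\in E(\mathcal A)^N$ and $\dot k=m\circ k$. The two remaining equations are
$$
\dot A=k^\top Z+g_1,\qquad
\dot\Omega(\xi',\xi)=(Ak+2m\circ Z)(\xi)^\top\sin(X\xi')+g_2(\xi',\xi). \tag{C.3}
$$
Integrating the second against $\sin(X\xi')$ and using (C.1) gives
$$
\dot Z=\tfrac12Ak+m\circ Z+\tilde g_2,\qquad Z(0)=0, \tag{C.4}
$$
where $\tilde g_2\in E(\mathcal A)^N$ is the corresponding integral of $g_2$. Conversely, if $(A,Z)$ solves (C.4), the second equation of (C.3) defines a unique $\Omega$ with $\Omega(0)=0$, and its integral against $\sin(X\xi')$ is $Z$. So it suffices to solve for $(A,Z)$.

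Let $u(t)=\int_0^tA$. Since $\dot k=m\circ k$, the unique solution of (C.4) is
$$
Z=\tfrac12uk+Z_0,\qquad Z_0(t)=\int_0^t\exp\Big(\int_\tau^tm\Big)\circ\tilde g_2(\tau)\,d\tau\in E_c(\mathcal A)^N .
$$
The first equation of (C.3) becomes
$$
\ddot u-qu=g,\qquad u(0)=0,\qquad\dot u,\ddot u\in E(\mathcal A), \tag{C.5}
$$
where $q=\frac12\|k\|_2^2$ and $g=g_1+k^\top Z_0$ both lie in $E_c(\mathcal A)$. By Lemma 5, $4\gamma^2\le q\le N/2$.

**Solving the scalar equation.** Any solution of (C.5) has the limit $u_\infty=-g(\infty)/q(\infty)\in\mathcal A$. Subtracting $(1-e^{-\gamma t})u_\infty$, we may assume that $g$ and $u$ lie in $E(\mathcal A)$.

Equip $\mathcal A$ with the equivalent submultiplicative norm $\|\cdot\|_\infty+\kappa\|\nabla\cdot\|_\infty$. Choose $\kappa>0$ so small that $\kappa\sup_t\|\nabla q(t)\|_\infty\le2\gamma^2$. Then $\|N-q(t)\|_{\mathcal A}\le N-2\gamma^2$ for all $t$.

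Let $\mathcal G$ be the Green operator of $N-\partial_t^2$ on the half-line with zero boundary value. Its kernel lies between $0$ and $e^{-\sqrt N|t-\tau|}/(2\sqrt N)$. So its norm on $E(\mathcal A)$ is at most
$$
\frac1{2\sqrt N}\Big(\frac1{\sqrt N-\gamma}+\frac1{\sqrt N+\gamma}\Big)=\frac1{N-\gamma^2}.
$$
For $u\in E(\mathcal A)$, the differential equation and the boundary condition in (C.5) are equivalent to
$$
u=\mathcal G\big[(N-q)u-g\big].
$$
The right side is a contraction with factor $(N-2\gamma^2)/(N-\gamma^2)<1$, so there is exactly one solution. The equation gives $\ddot u\in E(\mathcal A)$. Taylor's formula on $[t,t+1]$ then gives $\dot u\in E(\mathcal A)$. ∎

## D Preliminary

**Lemma 7.** *The following facts are classical.*

1. *(Volume bound.) A subset of the unit ball of an $R$-dimensional normed space with pairwise distances at least $1$ has at most $3^R$ points.*
2. *([Kas77, GG84].) There is an absolute constant $C_0\ge1$ with the following property. For all $1\le R\le N$, some subspace $W\subseteq\mathbb R^N$ of codimension at most $R$ satisfies $\|c\|_2\le C_0\sqrt{\log(eN/R)/R}\,\|c\|_1$ for all $c\in W$.*
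3. *([Pet71].) A subset of an $R$-dimensional normed space whose pairwise distances are all equal has at most $2^R$ points.*
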